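\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}

\title{The degree of polystar approximations of convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the degree needed to approximate a convex body in $\RR^n$ within a factor $1+\eps$ by a polystar body, when the affine coordinates can be chosen freely. For small $\eps$, the worst-case degree is $n^{3/2}/\eps$ up to absolute constants. It is attained by convex polygauge bodies and also by convex polyradial bodies. The lower bound holds in all affine coordinates, even for nonconvex approximants.
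\end{abstract}

\maketitle

\section{Introduction}

Let $K\subseteq\RR^n$, $n\ge2$, be a convex body with the origin in its interior. Like any starbody, it can be described by its \emph{gauge function} $\gamma_K(x):=\inf\{t>0: x\in tK\}$ or by its \emph{radial function} $\rho_K:=1/\gamma_K$. Meroni, Miller and Velasco \cite{MMV} call a starbody \emph{polygauge} (resp.\ \emph{polyradial}) if its gauge (resp.\ radial) function is given on $S^{n-1}$ by a polynomial, and \emph{polystar} in either case. The least degree of such a polynomial is the \emph{degree} of the body. We say that a starbody $L$ \emph{$\eps$-approximates} $K$ if
\[
L\subseteq K\subseteq(1+\eps)L .
\]
Write $B_r$ for the Euclidean ball of radius $r$ around the origin. If $B_r\subseteq K\subseteq B_R$, then \cite[Theorem 1.1]{MMV} provides a convex polygauge body of degree $O\big(\frac{nR}{r\eps}\big)$ which $\eps$-approximates $K$. Two questions arise from this result.

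\begin{enumerate}
\item \emph{What degree is needed in the best coordinates?} Unlike polytopes or sublevel sets of polynomials, polystar bodies depend on a choice of origin and of scalar product, and we may make this choice after seeing $K$. With John's theorem, the bound above becomes $O(n^2/\eps)$, and $O(n^{3/2}/\eps)$ if $K=-K$. For comparison, sublevel sets of forms of degree $O(n)$ approximate every symmetric convex body to any fixed accuracy \cite{Bar}.
\item \emph{Can a polyradial approximation be convex?} The convexity statement in \cite{MMV} covers only gauge functions. Its proof uses that convexity survives averaging, which is false for radial functions (Example~\ref{ex:average}).
\end{enumerate}

In this article we answer both questions. Throughout, $c$ and $C$ denote positive absolute constants, whose values may change from line to line. A body is \emph{symmetric} if $K=-K$, and affine images are taken under invertible maps.

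\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\eps_0>0$ such that the following holds for all $n\geq2$.
\begin{enumerate}
\item (\emph{Convex approximation}) Every convex body $K\subseteq\RR^n$ has an affine image $K'$ which, for every $0<\eps\le1$, is $\eps$-approximated by a convex polygauge body and by a convex polyradial body, both of degree at most
\[
C\,\frac{n^{3/2}}{\eps}.
\]
If $K$ is symmetric, then $K'$ and the approximating bodies can be chosen symmetric.
\item (\emph{Optimality}) For every $0<\eps\le\eps_0$ there is a symmetric convex body $K\subseteq\RR^n$ such that every polystar body, convex or not, which $\eps$-approximates some affine image of $K$ has degree at least
\[
c\,\frac{n^{3/2}}{\eps}.
\]
\end{enumerate}
\end{theorem}

For gauge functions of symmetric bodies, part (1) is the consequence of \cite{MMV} noted above. For a simplex, however, $R/r\ge n$ in every position, so the ratio of the radii has to be replaced by a finer quantity. We use the first Dirichlet eigenvalue $\lambda(Q)$ of the Laplacian on a convex body $Q$. In Section~\ref{sec:positions} we find coordinates in which this eigenvalue is small, and in Section~\ref{sec:upper} we prove the following estimate, which is valid in any coordinates.

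\begin{theorem}\label{thm:spectral}
Let $K$ be a convex body with $B_r\subseteq K\subseteq B_R$ and let $0<\eps\le1$. Then $K$ is $\eps$-approximated by a convex polygauge body and by a convex polyradial body, both of degree at most
\[
C\left(\frac{R\sqrt{\lambda(K\cap-K)}}{\eps}+\frac Rr\log\frac Rr\right).
\]
If $K$ is symmetric, both bodies can be chosen symmetric.
\end{theorem}

The proof replaces the rotation invariant filter of Newman and Shapiro \cite{NS}, used in \cite{MMV}, by a filter $\varphi$ shaped like $K\cap-K$. Dirichlet eigenfunctions were used to build Jackson kernels by Yudin \cite{Yud}, on the frequency side. Here the eigenfunction lives on the space side, and we remove its high frequencies by the wave equation method of Cheeger, Gromov and Taylor \cite{CGT}. For radial functions we apply the filter quadratically: up to small corrections, the approximating radial function is
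\[
7\,\big(\sqrt{\rho_K}*\varphi\big)^2-6\,\rho_K*\varphi .
\]
This operation preserves convexity. Convexity-preserving polynomial approximation has been studied for convex functions by Shvedov \cite{Shv} and by Bondarenko, Prymak and Shevchuk \cite{BPS}, with constants depending on the dimension, and for norms by Ahmadi, de Klerk and Hall \cite{AKH}. In those settings the admissible polynomials form a convex cone, whereas radial functions of convex bodies do not.

Section~\ref{sec:lower} contains the proof of optimality. Li \cite{Li} recently showed that the linear degree in Barvinok's theorem \cite{Bar} is necessary. Theorem~\ref{thm:main} therefore says that, at a fixed small accuracy, polystar bodies need a degree larger than that of forms by a factor of order $\sqrt n$. The lower bound in \cite[Theorem 1.2]{MMV} concerns general Lipschitz starbodies in fixed coordinates and rests on the dimension of the space of polynomials, which cannot detect this difference. We count locally instead. For suitable bodies, any choice of coordinates squeezes exponentially many independent features into a spherical cap of radius about $\eps/\sqrt n$. On these features a polynomial of degree $d$ behaves like one of degree about $d\eps/\sqrt n$, and this number must be at least of order $n$.

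We end with some examples in Section~\ref{sec:examples}.

\section{Convex bodies and their positions}\label{sec:positions}

This section collects the facts about gauge functions and eigenvalues that we need. Its main result is Proposition~\ref{prop:position}, which selects the coordinates used in Theorem~\ref{thm:main}.

\subsection{Gauge functions and convexity}

We write $|x|$ for the Euclidean norm. If $K$ is a convex body with the origin in its interior and $Q=K\cap-K$, then subadditivity of $\gamma_K$ gives
\begin{equation}\label{eq:lip}
|\gamma_K(x+z)-\gamma_K(x)|\le\gamma_Q(z)\qquad\text{for all }x,z\in\RR^n .
\end{equation}

For $f\in C^2(S^{n-1})$, we denote by $f'$ and $f''$ the derivatives along a great circle parametrized by arc length. Let $\|f\|_*$ be the maximum of $|f|$, $|f'|$ and $|f''|$ over all great circles, so that $\|fg\|_*\le4\|f\|_*\|g\|_*$. Restricting to planes through the origin gives the following standard criterion. The extension $|x|f(x/|x|)$ is convex if and only if it is locally convex on $\RR^n\setminus\{0\}$, and this holds if and only if
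\begin{equation}\label{eq:criterion}
f+f''\ge0\quad\text{on every great circle.}
\end{equation}

\begin{example}\label{ex:average}
Rotate the square $[-1,1]^2$ by the angles $\pm\alpha$, where $0<\alpha<\pi/4$. Near the point $(1,0)$, the two gauge functions are $x\cos\alpha\pm y\sin\alpha$. The average of the two radial functions defines a starbody whose gauge function near $(1,0)$ is
\[
\frac{x^2\cos^2\alpha-y^2\sin^2\alpha}{x\cos\alpha}.
\]
This is strictly concave in $y$, so the starbody is not convex, however small $\alpha$ is.
\end{example}

\subsection{The Dirichlet eigenvalue}

For a convex body $Q$ let
\[
\lambda(Q):=\inf\Big\{\|\nabla\psi\|_2^2:\ \psi\in C_c^\infty(\operatorname{int}Q),\ \|\psi\|_2=1\Big\}.
\]
This quantity decreases as $Q$ grows, and it satisfies $\lambda(tQ)=t^{-2}\lambda(Q)$ and $\lambda([-a,a]^k)=k\pi^2/(4a^2)$. Suppose that $Q$ is symmetric with inradius $r$. Then its first eigenfunction is even, so the infimum may be taken over even functions. Moreover, $Q$ lies in a slab of width $2r$, and hence
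\begin{equation}\label{eq:slab}
\sqrt{\lambda(Q)}\ge\frac{\pi}{2r}\ge\frac1r .
\end{equation}

\begin{proposition}\label{prop:position}
Every convex body $K\subseteq\RR^n$ has an affine image $K'$ with
\[
B_{1/(4n)}\subseteq K'\subseteq B_2\qquad\text{and}\qquad\lambda(K'\cap-K')\le8\pi^2n^3 .
\]
If $K$ is symmetric, then $K'$ can be taken to be a linear image.
\end{proposition}

\begin{proof}
We may assume that the origin is interior to $K$. Choose $u_1,\dots,u_{2n}\in K$ maximizing $\det\sum_iu_iu_i^\top$. After a linear map, $\sum_iu_iu_i^\top=I$. We now use the exchange argument from the theory of optimal designs \cite{Fed}. For $x\in K$, maximality gives
\[
1\ge\det(I-u_iu_i^\top+xx^\top)=(1-|u_i|^2)(1+|x|^2)+\langle u_i,x\rangle^2 .
\]
Summing over $i$ yields $2n\ge n(1+|x|^2)+|x|^2$, so $K\subseteq B_1$.

By convexity, $K$ contains $\frac1{2n}\sum_i[0,u_i]=b+Z$, where
\[
b:=\frac1{4n}\sum_iu_i\in K,\qquad Z:=\frac1{4n}\sum_i[-u_i,u_i].
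\]
Put $K':=K-b$, or $K':=K$ if $K$ is symmetric. In both cases $Z\subseteq K'\cap-K'$ and $K'\subseteq B_2$.

Since $\sum_iu_iu_i^\top=I$, we can identify $\RR^n$ isometrically with a subspace $E\subseteq\RR^{2n}$ so that $u_i$ is the orthogonal projection of the $i$-th basis vector. Then $Z$ is the projection of the cube $W=[-\frac1{4n},\frac1{4n}]^{2n}$, and it contains $B_{1/(4n)}$. If $\Psi\in C_c^\infty(\operatorname{int}W)$ and $w\in E^\perp$, the function $x\mapsto\Psi(x+w)$ on $E$ is supported in $\operatorname{int}Z$. Therefore
\[
\lambda(Z)\int_E\Psi(x+w)^2\,dx\le\int_E|\nabla\Psi(x+w)|^2\,dx .
\]
Integrating over $w$, we obtain $\lambda(Z)\le\lambda(W)=8\pi^2n^3$.
\end{proof}

\begin{remark}
Positions with a small Dirichlet eigenvalue have recently been studied with the volume normalized \cite{BK,CS}. In particular, $\lambda(K)\le Cn$ in isotropic position \cite[Section 5.5]{RH}, where the circumradius is $O(n)$. For $K$ in place of $K\cap-K$, this deeper result gives an estimate of the same order as Proposition~\ref{prop:position}. We will not use it.
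\end{remark}

\section{Convex polystar approximation}\label{sec:upper}

In this section we prove Theorem~\ref{thm:spectral} and deduce the first part of Theorem~\ref{thm:main}. There are two tools. Proposition~\ref{prop:filter} gives a compactly supported filter whose convolutions are almost polynomials. Lemma~\ref{lem:mean} gives a way of averaging which is polynomial in the filtered radial data and still preserves convexity.

\subsection{A filter adapted to the body}

We use Bernstein's inequality in the following form. If $|H|\le1$ on $\RR^n$ and the Fourier transform of $H$ is supported in $B_\sigma$, then $|\partial_v^jH|\le\sigma^j$ for all unit vectors $v$ and all $j\ge0$.

\begin{proposition}\label{prop:filter}
Let $Q\subseteq B_1$ be a symmetric convex body with inradius $r$. Let $0<\eps\le\frac1{100}$ and $0<\delta\le1$, and put $N:=\sqrt{\lambda(Q)}/\eps$. There is a smooth even probability density $\varphi$ on $\RR^n$ with the following properties.
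\begin{enumerate}
\item The density $\varphi$ vanishes outside $\frac1{20}Q$, and $\int\gamma_Q\,\varphi\le6\eps$.
\item If $g$ is measurable and $|g|\le1$, then $\|g*\varphi\|_*\le CN^2$, and there is a polynomial $P$ with
\[
\|g*\varphi-P\|_*\le\delta,\qquad\deg P\le C\Big(N+\frac1r\log\frac N\delta\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:slab} we have $N\ge1/(r\eps)\ge100$. Fix an even $\psi\in C_c^\infty(\operatorname{int}\eps Q)$ with $\|\psi\|_2=1$ and $\|\nabla\psi\|_2\le2N$.

We first build a density on the line. Let $k\ge2$ be an integer, to be chosen at the end, and set
\[
a:=300\Big(N+\frac kr\Big),\qquad b:=\frac{300}r,\qquad\omega(t):=\frac1J\sinc^4(at)\sinc^{2k}(bt).
\]
Here $\sinc t=\sin t/t$, and $J$ makes $\int\omega=1$. Since $kb\le a$, the Fourier transform of $\omega$ is supported in $[-\sigma,\sigma]$, where $\sigma:=6a$. Applying $\sinc t\ge1-t^2/6$ to both factors on $[-1/a,1/a]$ gives $J\ge1/(2a)$. From $|\sinc t|\le\min(1,1/|t|)$ and $\int\sinc^2=\pi$ we then get
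\begin{equation}\label{eq:omega}
\int|t|\,\omega(t)\,dt\le\frac4a\le\frac1{75N},\qquad\int_{|t|>r/100}\omega(t)\,dt\le2\pi e^{-2k}.
\end{equation}

Let $W_t$ be the Fourier multiplier with symbol $\cos(t|\xi|)$. By Plancherel's theorem, $\|W_t\psi\|_2\le1$ and $\|W_t\psi-\psi\|_2\le2N|t|$. The function $W_t\psi$ solves the wave equation with initial data $(\psi,0)$. By finite propagation speed, it is supported in
\[
\eps Q+B_{|t|}\subseteq(\eps+|t|/r)\,Q .
\]
Define the real even functions
\[
\psi_1:=\int_\RR\omega(t)\,W_t\psi\,dt,\qquad\psi_2:=\int_{|t|\le r/100}\omega(t)\,W_t\psi\,dt .
\]
Both have $L^2$-norm at most $1$. The Fourier transform of $\psi_1$ is $\widehat\omega(|\xi|)\widehat\psi(\xi)$, which is supported in $B_\sigma$. The function $\psi_2$ is supported in $\frac1{50}Q$. Minkowski's inequality and \eqref{eq:omega} give
\[
\|\psi_1-\psi\|_2\le\frac2{75},\qquad\|\psi_1-\psi_2\|_2\le2\pi e^{-2k},\qquad\|\gamma_Q\psi_2\|_2\le\eps+\frac1{75Nr}\le2\eps .
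\]
In particular $\|\psi_2\|_2\ge\frac12$. We set
\[
\mu:=\psi_2^2/\|\psi_2\|_2^2,\qquad\varphi:=\mu*\psi^2*\psi^2 .
\]
This density is supported in $(\frac1{50}+2\eps)Q\subseteq\frac1{20}Q$. By Cauchy--Schwarz $\int\gamma_Q\,\mu\le4\eps$, and each factor $\psi^2$ adds at most $\eps$ to this integral. This proves (1).

Now let $|g|\le1$. The function $g*\psi_1^2$ is bounded by $1$, and its Fourier transform is supported in $B_{2\sigma}$. Put $d_0:=\lceil30\sigma\rceil$. By Bernstein's inequality, the Taylor polynomial of degree $d_0$ at the origin approximates this function on $B_2$ with error at most
\[
\frac{(4\sigma)^{d_0+1}}{(d_0+1)!}\le e^{-d_0}\le e^{-2k}.
\]
Since $\|\psi_1^2-\psi_2^2\|_1\le4\pi e^{-2k}$, we obtain a polynomial $P_0$ of degree at most $d_0$ with $|g*\mu-P_0|\le Ce^{-2k}$ on $B_2$.

The function $P:=P_0*\psi^2*\psi^2$ is again a polynomial of degree at most $d_0$. For a unit vector $v$ we have $\|\partial_v(\psi^2)\|_1\le4N$. Placing at most one derivative on each factor $\psi^2$, we find that on $B_1$, for $j=0,1,2$,
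\[
|\partial_v^j(g*\varphi)|\le(4N)^j,\qquad|\partial_v^j(g*\varphi-P)|\le Ce^{-2k}(4N)^j .
\]
Along a great circle through $x$ with tangent vector $v$, we have $f'=\partial_vf$ and $f''=\partial_v^2f-\partial_xf$. Hence $\|g*\varphi\|_*\le CN^2$ and $\|g*\varphi-P\|_*\le CN^2e^{-2k}$. The last quantity is at most $\delta$ for some $k\le C\log(N/\delta)$, and $d_0\le C(N+k/r)$. This proves (2).
\end{proof}

\subsection{A convex mean for radial functions}

Let $\varphi$ be an even probability density supported in a compact symmetric set $\Omega$, and write $\EE Y:=\int Y\varphi$. Let $\cY$ be the convex cone of positive continuous functions $Y$ on $\Omega$ with $\max Y\le\frac54\min Y$. We consider two means on $\cY$:
\[
M_1(Y):=\EE Y,\qquad M_2(Y):=\frac1{7\,(\EE Y^{-1/2})^2-6\,\EE Y^{-1}} .
\]
The failure in Example~\ref{ex:average} comes from the concavity of the harmonic mean. The coefficients in $M_2$ are chosen to reverse this concavity while keeping monotonicity.

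\begin{lemma}\label{lem:mean}
Each $M\in\{M_1,M_2\}$ is well defined, nondecreasing, convex and positively homogeneous on $\cY$, and $M(1)=1$. Moreover, for $Y,\widetilde Y\in\cY$ and $s\ge0$,
\begin{equation}\label{eq:mean}
|M(Y)-M(\widetilde Y)|\le4\,\EE|Y-\widetilde Y|,\qquad M(Y+s)\ge M(Y)+\tfrac45s .
\end{equation}
\end{lemma}

\begin{proof}
Only $M=M_2$ needs an argument. Put $A(Y):=\EE Y^{-1/2}$ and $\Phi(Y):=7A^2-6\,\EE Y^{-1}$. The derivatives of $\Phi$ at $Y$ in a direction $V\in C(\Omega)$ are
\begin{align*}
d\Phi(V)&=-\EE\big[(7AY^{1/2}-6)\,Y^{-2}V\big],\\
d^2\Phi(V,V)&=14\,(dA(V))^2+\tfrac32\,\EE\big[(7AY^{1/2}-8)\,Y^{-3}V^2\big].
\end{align*}
For $Y\in\cY$ the function $AY^{1/2}$ lies between $\sqrt{4/5}$ and $\sqrt{5/4}$, so
\begin{equation}\label{eq:sixeight}
6\le7AY^{1/2}\le8 .
\end{equation}
Thus $\Phi$ is nonincreasing on $\cY$. Comparison with constants gives $1/\max Y\le\Phi(Y)\le1/\min Y$. It follows that $M=1/\Phi$ is well defined and nondecreasing, and that $\min Y\le M(Y)\le\max Y$.

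Homogeneity is clear. It implies that $d^2M(V,V)$ does not change when a multiple of $Y$ is added to $V$. Since $dA(Y)=-A/2\ne0$, we may therefore assume that $dA(V)=0$. Then $d^2\Phi(V,V)\le0$ by \eqref{eq:sixeight}, and
\[
d^2M(V,V)=-\frac{d^2\Phi(V,V)}{\Phi^2}+\frac{2\,d\Phi(V)^2}{\Phi^3}\ge0 .
\]
This proves convexity.

Finally, $|dM(V)|=M^2|d\Phi(V)|\le2(\frac54)^2\,\EE|V|$, which gives the first inequality in \eqref{eq:mean}. For the second, apply monotonicity and homogeneity to $Y+s\ge(1+s/\max Y)\,Y$.
\end{proof}

\subsection{Constructing convex polystar approximations}

We apply these means to the perturbed gauge functions $\gamma_K(x+|x|z)$. For the arithmetic mean and a rotation invariant density, this is the classical regularization of support functions \cite[Theorem 3.4.1]{Sch}.

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
By scaling, let $R=1$. Put $\gamma:=\gamma_K$ and $Q:=K\cap-K$. We may assume that $r$ is the inradius of $Q$, since increasing $r$ improves the claimed bound. Note that $|x|\le\gamma(x)\le|x|/r$. It suffices to construct $100\eps$-approximations for $0<\eps\le\frac1{100}$.

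Take $N$ and $\varphi$ from Proposition~\ref{prop:filter} with $\delta:=c_0N^{-25}$, where $c_0$ is a small absolute constant. Since $\log(rN)\le rN$, the degree bound in that proposition is at most
\begin{equation}\label{eq:degree}
C\Big(N+\frac1r\log\frac1r\Big).
\end{equation}
Let $\Omega:=\frac1{20}Q$ and $M\in\{M_1,M_2\}$. For $x\ne0$ define $Y_{x,t}(z):=\gamma(x+tz)$ on $\Omega$. If $|t|\le2|x|$, then $|Y_{x,t}-\gamma(x)|\le\gamma(x)/10$ by \eqref{eq:lip}, and so $Y_{x,t}+s\in\cY$ for all $s\ge0$. We can thus define the positively homogeneous function
\[
F(x):=M\big(Y_{x,|x|}+\eps|x|\big).
\]
By \eqref{eq:lip}, \eqref{eq:mean} and Proposition~\ref{prop:filter}(1),
\begin{equation}\label{eq:close}
|F-\gamma|\le28\eps\quad\text{on }S^{n-1}.
\end{equation}

\emph{Convexity with a margin.} Let $x_0,x_1$ lie in a small ball around a nonzero point. Put $x:=\frac12(x_0+x_1)$ and $t:=\frac12(|x_0|+|x_1|)$, so that $|x|\le t\le2|x|$. We claim that
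\[
\frac{F(x_0)+F(x_1)}2\ \ge\ M(Y_{x,t}+\eps t)\ \ge\ M(Y_{x,|x|}+\eps t)\ \ge\ F(x)+\tfrac45\eps\,(t-|x|).
\]
The first inequality holds because $\gamma$ is convex and $M$ is convex and nondecreasing. For the same reason, $u\mapsto M(Y_{x,u}+\eps t)$ is convex on $[-t,t]$. This function is even because $\varphi$ is even, which gives the second inequality. The third is \eqref{eq:mean}. Hence $F(x)-\frac45\eps|x|$ is locally convex away from the origin. Since $F$ is smooth on the sphere,
\begin{equation}\label{eq:margin}
F+F''\ge\tfrac45\eps\quad\text{on every great circle.}
\end{equation}

\emph{Passing to polynomials.} Let $g_1,g_2,g_3$ equal $\gamma+\eps$, $(\gamma+\eps)^{-1/2}$ and $(\gamma+\eps)^{-1}$ on the shell $\frac{19}{20}\le|x|\le\frac{21}{20}$, and let them vanish elsewhere. Then $|g_1|\le N$ and $|g_2|,|g_3|\le2$. On the sphere,
\[
F=g_1*\varphi\quad\text{if }M=M_1,\qquad\frac1F=7(g_2*\varphi)^2-6\,g_3*\varphi\quad\text{if }M=M_2 .
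\]
Proposition~\ref{prop:filter} gives polynomials $P_i$, of degree bounded by \eqref{eq:degree}, with $\|g_i*\varphi-P_i\|_*\le\delta\sup|g_i|$. If $K$ is symmetric, we replace each $P_i$ by its even part.

For $M=M_1$ put $f:=P_1$, so that $\|f-F\|_*\le N\delta$. For $M=M_2$ put $q:=7P_2^2-6P_3$ and $f:=1/q$. In this case
\[
\|q-1/F\|_*\le CN^2\delta,\qquad\|q\|_*,\ \|1/F\|_*\le CN^4 .
\]
By \eqref{eq:close} we have $1/F\ge r/2\ge1/N$ on the sphere, so $q\ge1/(2N)$ there if $c_0$ is small. The chain rule gives $\|f\|_*,\|F\|_*\le CN^{11}$. The identity $f-F=fF\,(1/F-q)$ then yields $\|f-F\|_*\le CN^{24}\delta$.

In both cases, for $c_0$ small enough, $\|f-F\|_*\le1/(4N)\le\eps/4$. By \eqref{eq:close} and \eqref{eq:margin},
\[
|f-\gamma|\le29\eps\gamma\quad\text{on }S^{n-1},\qquad f+f''>0\quad\text{on every great circle.}
\]
Let $L$ be the starbody whose gauge function on the sphere is $f/(1-29\eps)$. It is convex by \eqref{eq:criterion}, and $\gamma\le\gamma_L\le(1+100\eps)\gamma$. It is polygauge for $M=M_1$ and polyradial for $M=M_2$, and its degree is at most twice \eqref{eq:degree}.
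\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Apply Theorem~\ref{thm:spectral} to the body $K'$ of Proposition~\ref{prop:position}, with $R=2$ and $r=1/(4n)$. The degree is at most $C(n^{3/2}/\eps+n\log(8n))\le Cn^{3/2}/\eps$.
\end{proof}

\section{Optimality of the degree}\label{sec:lower}

In this section we prove the second part of Theorem~\ref{thm:main}. Lemma~\ref{lem:taylor} shows that the gauge or radial function of a polystar body is close to a short Taylor polynomial along any segment on which it grows moderately. Lemma~\ref{lem:gauge} verifies the growth condition for a family of convex bodies, even when the origin is arbitrarily close to the boundary. Lemma~\ref{lem:code} then selects a member of the family which no short Taylor polynomial can describe.

\subsection{Polystar bodies along segments}

We will use Bernstein's classical growth estimate: a polynomial of degree at most $k$ which is bounded by $1$ on $[-1,1]$ is bounded by $(|z|+\sqrt{1+|z|^2})^k$ at every $z\in\mathbb C$.

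\begin{lemma}\label{lem:taylor}
Let $p$ be a real polynomial of degree at most $d$, where $d\ge1$, and let $G(x)=|x|^{\pm1}p(x/|x|)$. Let $X\ne0$ and $Y$ be vectors in $\RR^n$, and let $\tau\ge\frac14$ satisfy $\tau|Y|\le|X|/4$. Suppose that, for some $A\ge1$ and $\eps>0$, the function $f(t):=G(X+tY)$ satisfies
\[
|f(t)-1|\le A\eps\,(1+|t|/\eps)^3\qquad\text{for }-\tau\le t\le\tau .
\]
Let $f_k$ be the Taylor polynomial of $f$ of degree $k\ge0$ at $0$. Then, for $0<\varrho\le\tau$ and $|t|\le\varrho/2$,
\[
|f(t)-f_k(t)|\le CA\eps\,(1+\varrho/\eps)^3\,e^{Cd\varrho/\tau}\,(|t|/\varrho)^{k+1}.
\]
\end{lemma}

\begin{proof}
We first show that $f$ extends holomorphically to a neighborhood of the disc $|\zeta|\le\tau$, with
\begin{equation}\label{eq:crude}
\max_{|\zeta|\le\tau}|f(\zeta)|\le2\cdot80^d\max_{[-\tau,\tau]}|f| .
\end{equation}
Identify a plane containing $0$, $X$ and $Y$ with $\mathbb C$ so that $X=|X|$ and $\tau Y=|X|\beta$, where $|\beta|\le\frac14$. Using principal square roots, put
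\[
a(t):=\sqrt{1+\beta t}\,\sqrt{1+\bar\beta t},\qquad s(t):=\frac t{1+t\operatorname{Re}\beta+a(t)} .
\]
For real $t\in[-1,1]$ we have $a(t)=|1+\beta t|$, and the argument $\theta$ of $1+\beta t$ satisfies $\tan(\theta/2)=s(t)\operatorname{Im}\beta$. On the unit circle, $p$ is a trigonometric polynomial in $\theta$ of degree at most $d$. Therefore
\[
f(\tau t)=a(t)^{\pm1}\,\frac{P(s(t))}{\big(1+(\operatorname{Im}\beta)^2s(t)^2\big)^d}
\]
for a polynomial $P$ of degree at most $2d$. For complex $|t|\le1$ we have $\operatorname{Re}a>0$ and $\frac34\le|a|\le\frac54$. Hence $|s|\le\frac43$ and $|(\operatorname{Im}\beta)^2s^2|\le\frac19$, so the formula gives the holomorphic extension. The image of $[-1,1]$ under $s$ contains $[-\frac25,\frac25]$, and on this interval $|P|\le\frac43(\frac{10}9)^d\max_{[-\tau,\tau]}|f|$. On the disc $|s|\le\frac43$, Bernstein's estimate increases this bound by a factor of at most $7^{2d}$. This proves \eqref{eq:crude}.

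On the upper half of the disc $|\zeta|\le\tau$, consider the holomorphic function
\[
u(\zeta):=\frac{f(\zeta)-1}{\eps\,(1-i\zeta/\eps)^3}.
\]
There $|1-i\zeta/\eps|$ lies between $(1+|\zeta|/\eps)/\sqrt2$ and $1+|\zeta|/\eps$. By hypothesis, $|u|\le CA$ on the diameter. By \eqref{eq:crude} and $\eps(1+\tau/\eps)^3\ge\frac14$, we have $|u|\le CA\cdot80^d$ on the semicircle. The harmonic measure of the semicircle at $\zeta$ is $\frac2\pi\arg\frac{\tau+\zeta}{\tau-\zeta}\le C|\zeta|/\tau$. The maximum principle for $\log|u|$ therefore gives
\[
|f(\zeta)-1|\le CA\eps\,(1+|\zeta|/\eps)^3e^{Cd|\zeta|/\tau}.
\]
The same bound holds on the lower half disc, since $f$ is real on the diameter. Cauchy's estimates on the circle $|\zeta|=\varrho$ finish the proof.
\end{proof}

\subsection{A family of convex bodies}\label{sec:family}

Let $m:=n-1$ and $0<\eps\le10^{-4}$. We write points of $\RR^n$ as $(x,h)\in\RR^m\times\RR$, and identify $y\in\RR^m$ with $(y,0)$. Let $\nu$ be a norm on $\RR^m$ with
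\begin{equation}\label{eq:nu}
\|x\|_1\le\nu(x)\le(1+100\eps)\|x\|_1 .
\end{equation}
Define the symmetric convex bodies
\[
K_0:=\big\{(x,h):\ \|x\|_1\le2,\ |h|+\max(\nu(x),1)\le11\big\},\qquad K_\nu:=K_0+B_\eta,\qquad\eta:=\frac\eps{3\sqrt m}.
\]
The height of a point above the top of $K_0$ is measured by the convex function
\[
D(x,h):=h+\max(\nu(x),1)-11 .
\]
It satisfies
\begin{equation}\label{eq:Dlip}
|D(x,h)-D(x',h')|\le|h-h'|+2\|x-x'\|_1 .
\end{equation}
On $K_\nu$ we have $D\le\eps$, $\|x\|_1\le\frac52$ and $|h|\le10+\eps$.

Let $o=(o',o_n)$ be an interior point of $K_\nu$ with $o_n\le0$. It will play the role of the origin. Write $o=z_0+\eta w$ with $z_0\in K_0$ and $|w|\le1$, and let
\[
\gamma(z):=\gamma_{K_\nu-o}(z-o)
\]
be the gauge function of $K_\nu$ centered at $o$.

\begin{lemma}\label{lem:gauge}
Let $9\le h\le10$ and $z=(x,h)$. Then:
\begin{enumerate}
\item $\gamma(z)\ge h/(10+\eps)$.
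\item Suppose $\|x\|_1\le2$. If $D(z)\le0$, then $\gamma(z)\le1$. If $D(z)>\eps$, then $\gamma(z)\ge1+(D(z)-\eps)/30$.
\item If $\|x\|_1\le\frac32$, then $\gamma(z)\le1+\max(D(z),0)/6$.
\item Suppose $x=e+ty$, where $\|e\|_1,\|y\|_1\le1$, $|t|\ge\frac12$ and $|t\langle w,y\rangle|\le\|w\|_\infty/2$. Then $\gamma(z)\le2+18mt^2/\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The point $z':=o+(z-o)/\gamma(z)$ belongs to $K_\nu$, so its last coordinate is at most $10+\eps$. Thus $\gamma(z)\ge(h-o_n)/(10+\eps-o_n)\ge h/(10+\eps)$.

(2) If $D(z)\le0$, then $z\in K_0$. If $D(z)>\eps$, then $\gamma(z)>1$. With $z'$ as above, \eqref{eq:Dlip} gives
\[
D(z)-\eps\le D(z)-D(z')\le\Big(1-\frac1{\gamma(z)}\Big)\big(|h-o_n|+2\|x-o'\|_1\big)\le30\,(\gamma(z)-1).
\]

(3) We have $D(o)\le-6$ and $D(z)\le2$. Let $s:=\max(D(z),0)/6\le\frac13$ and $z'':=(z+so)/(1+s)$. Then $D(z'')\le0$ by convexity. The last coordinate of $z''$ is positive, and its first $m$ coordinates have $\ell_1$-norm at most $\frac74$. So $z''\in K_0$, and $z-o=(1+s)(z''-o)$ gives the claim.

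(4) Choose $u\in\RR^n$ with $\|u\|_1=\frac14$ and $\langle w,u\rangle=\|w\|_\infty/4$. The point $z_1:=\frac12\big(o+(e,h)\big)+u$ lies in $K_0$. Indeed, its first $m$ coordinates have $\ell_1$-norm at most $2$, and its last coordinate has absolute value at most $6$. The vector $\xi:=ty/2-u$ satisfies $\langle w,\xi\rangle\le0$ and $|\xi|\le|t|$. For $s:=\eta^2/(\eta^2+|\xi|^2)$ we have
\[
o+\frac s2(z-o)=\big[(1-s)z_0+sz_1\big]+\big[(1-s)\eta w+s\xi\big].
\]
The first bracket lies in $K_0$. The second has squared length at most $(1-s)^2\eta^2+s^2|\xi|^2\le\eta^2$. The sum therefore lies in $K_\nu$, and $\gamma(z)\le2/s\le2+2t^2/\eta^2$.
\end{proof}

\subsection{Choosing the norm}

The norm $\nu$ will encode a set of sign vectors which is far from every polynomial threshold set of low degree. We find this set by counting sign patterns, a method that goes back to Cover \cite{Cov} and Warren \cite{War}. We need the following consequence of Sauer's lemma \cite{Sau}. If $V$ is a vector space of real functions on a finite set $\Sigma$, then there are at most $\sum_{j\le\dim V}\binom{|\Sigma|}j$ sets of the form $\{q>0\}$ with $q\in V$.

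\begin{lemma}\label{lem:code}
For all sufficiently large $m$ there are sets $S\subseteq\Sigma\subseteq\{-1,1\}^m$ such that:
\begin{enumerate}
\item $|\langle s,s'\rangle|\le m/2$ for all distinct $s,s'\in\Sigma$;
\item the matrix $|\Sigma|^{-1}\sum_{s\in\Sigma}ss^\top$ has operator norm at most $2$;
\item for every polynomial $q$ of degree at most $m/500$, the sets $S$ and $\{s\in\Sigma:q(s)>0\}$ differ in more than $|\Sigma|/25$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $J:=\lceil e^{m/20}\rceil$ independent uniform sign vectors. By Hoeffding's inequality, some pair violates (1) with probability at most $J^2e^{-m/8}$. The expected squared Frobenius distance from the matrix in (2) to the identity is $m(m-1)/J$. Both quantities tend to zero, so there is a set $\Sigma$ of size $J$ satisfying (1) and (2).

On $\{-1,1\}^m$, the polynomials of degree at most $m/500$ form a space of dimension at most $(500e)^{m/500}\le e^{m/50}$. For large $m$ this is at most $J/25$. These polynomials thus define at most $\sum_{j\le J/25}\binom Jj\le(25e)^{J/25}$ subsets of $\Sigma$. The same number bounds the ways of changing at most $J/25$ elements of a subset. Since $(25e)^{2J/25}<2^J$, some $S\subseteq\Sigma$ satisfies (3).
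\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $\eps\le10^{-4}$, and for now let $\nu$ be any norm satisfying \eqref{eq:nu}. Suppose that a polystar body $L$ of degree at most $d$, where $d\ge1$, $\eps$-approximates $T(K_\nu-o)$ for an invertible linear map $T$ and a point $o$. Then $o$ is interior to $K_\nu$. As $K_\nu$ is invariant under $h\mapsto-h$, we may assume that $o_n\le0$ and use the notation of Section~\ref{sec:family}. The function $\Gamma(z):=\gamma_L(T(z-o))$ satisfies
\begin{equation}\label{eq:sandwich}
\gamma\le\Gamma\le(1+\eps)\gamma .
\end{equation}
Put $F:=\Gamma$ in the polygauge case and $F:=1/\Gamma$ in the polyradial case. Then $F(z)=G(T(z-o))$ with $G$ as in Lemma~\ref{lem:taylor}.

\emph{The base point.} Fix a height $h\in[10-400\eps,10]$. Let $\ell:=\max_{j\le m}|Te_j|$, attained at $j=i$. By the triangle inequality, there is $e\in\{e_i,-e_i\}$ such that the point $v:=(e,h)$ satisfies $|T(v-o)|\ge\ell$. For $\tau\ge\frac14$, call a vector $y\in\RR^m$ \emph{$\tau$-admissible} if
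\[
\|y\|_1\le1,\qquad\tau|Ty|\le\ell/4,\qquad\tau|\langle w,y\rangle|\le\|w\|_\infty/2 .
\]
For such a vector put $f(t):=F(v+ty)$. We claim that
\begin{equation}\label{eq:growth}
|f(t)-1|\le Cm\eps\,(1+|t|/\eps)^3\qquad\text{for }|t|\le\tau .
\end{equation}
By Lemma~\ref{lem:gauge}(1), $\Gamma\ge1-41\eps$ on the whole line $v+\RR y$. In particular $|F-1|\le2|\Gamma-1|$ there, and by \eqref{eq:sandwich} it suffices to bound $\gamma-1$ from above. For $|t|\le\frac12$ we use Lemma~\ref{lem:gauge}(3) together with $D(v+ty)\le100\eps+2|t|$. For $\frac12\le|t|\le\tau$ we use Lemma~\ref{lem:gauge}(4). This proves \eqref{eq:growth}.

Lemma~\ref{lem:taylor} now applies with $X=T(v-o)$ and $Y=Ty$. For $0<\varrho\le\tau$ and $|t|\le\varrho/2$ it gives
\begin{equation}\label{eq:remainder}
|f(t)-f_k(t)|\le Cm\eps\,(1+\varrho/\eps)^3\,e^{Cd\varrho/\tau}\,(|t|/\varrho)^{k+1}.
\end{equation}

\emph{Large dimensions.} Let $m\ge m_0$, where $m_0$ is a large absolute constant. With $S\subseteq\Sigma$ from Lemma~\ref{lem:code}, we choose
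\[
\nu(x):=\max\Big(\|x\|_1,\ (1+100\eps)\max_{s\in S}|\langle s,x\rangle|\Big),\qquad h:=10-400\eps .
\]
The body $K_\nu$ depends only on $m$ and $\eps$. For $s\in\Sigma$ put
\[
y_s:=\frac{\langle e,s\rangle}m\,s,\qquad x_s:=e+400\eps\,y_s,\qquad z_s:=(x_s,h)=v+400\eps\,y_s .
\]
Then $\|x_s\|_1=|\langle s,x_s\rangle|=1+400\eps$, while $|\langle s',x_s\rangle|\le1+200\eps$ for $s'\in\Sigma\setminus\{s\}$. Since $(1+100\eps)(1+200\eps)\le1+400\eps$, we get $D(z_s)=0$ for $s\notin S$ and $D(z_s)\ge100\eps$ for $s\in S$. By Lemma~\ref{lem:gauge}(2) and \eqref{eq:sandwich},
\[
\Gamma(z_s)\le1+\eps\quad\text{for }s\notin S,\qquad\Gamma(z_s)\ge1+3\eps\quad\text{for }s\in S .
\]
For either choice of $F$, the values $F(z_s)$ with $s\in S$ and those with $s\notin S$ thus lie on opposite sides of an interval of length $\eps$.

By Lemma~\ref{lem:code}(2), the averages over $\Sigma$ of $|Ty_s|^2$ and $\langle w,y_s\rangle^2$ are at most $2\ell^2/m$ and $2\|w\|_\infty^2/m$, respectively. By Markov's inequality, $y_s$ is $\tau$-admissible with $\tau:=\sqrt m/40$ for all but at most $|\Sigma|/25$ elements $s$.

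Let $P$ be the Taylor polynomial of $F$ at $v$ of degree $k:=\lfloor m/500\rfloor-1$. Its restriction to a line through $v$ is the Taylor polynomial of the restriction of $F$. For admissible $y_s$, estimate \eqref{eq:remainder} with $t=400\eps$ and $\varrho=800\eps$ gives
\[
|F(z_s)-P(z_s)|\le Cm\eps\,2^{-k}\exp\big(Cd\eps/\sqrt m\big).
\]
Suppose that $d\le c_1m^{3/2}/\eps$. If the absolute constant $c_1$ is small and $m_0$ is large, the right-hand side is less than $\eps/2$. Since $\langle e,s\rangle^2=1$, the function $s\mapsto P(z_s)$ agrees on $\Sigma$ with a polynomial in $s$ of degree at most $k+1\le m/500$. Subtract from it the midpoint of the separating interval, and change the sign if necessary. Whenever $y_s$ is admissible, the resulting polynomial is positive at $s$ if and only if $s\in S$. This contradicts Lemma~\ref{lem:code}(3). Hence $d>c_1m^{3/2}/\eps$.

\emph{Small dimensions.} For $1\le m<m_0$ it is enough to prove $d\ge c/\eps$. We choose $\nu:=\|\cdot\|_1$ and $h:=10$, and use the direction $y:=e$, which is $\frac14$-admissible. Put $t_1:=9000\eps$. For $|t|\le t_1$ we have $D(v+te)=\max(t,0)$. Parts (1) and (2) of Lemma~\ref{lem:gauge}, with \eqref{eq:sandwich}, give
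\[
|f-1|\le\eps\quad\text{on }[-t_1,0],\qquad|f(t_1)-1|\ge250\eps .
\]
Suppose that $d\eps$ is smaller than a suitable absolute constant. Then \eqref{eq:remainder} applies with $k=3$ and $\varrho=1/(4d)$, and it yields $|f-f_3|\le Cm_0\,d\eps^2\le\eps$ on $[-t_1,t_1]$. The cubic $f_3-1$ is therefore bounded by $2\eps$ on $[-t_1,0]$. By the extremal property of the Chebyshev polynomial $4x^3-3x$, whose value at $3$ is $99$, we get $|f_3(t_1)-1|\le198\eps$. So $|f(t_1)-1|\le199\eps$, a contradiction.

In all dimensions we have shown that $\max(\deg L,1)\ge cn^{3/2}/\eps$. Taking $\eps_0:=\min(c,10^{-4})$ completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

We illustrate Theorem~\ref{thm:spectral} in two situations where the coordinates are given.

\begin{example}
Let $B_r\subseteq K\subseteq B_R$ be convex. The ball $B_r$ contains a cube of half-side $r/\sqrt n$, so $\sqrt{\lambda(K\cap-K)}\le\pi n/(2r)$. Hence $K$ is $\eps$-approximated by a convex polyradial body of degree at most
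\[
C\,\frac Rr\Big(\frac n\eps+\log\frac Rr\Big).
\]
In particular, for a fixed convex body, convex polyradial bodies of degree at most $d$ achieve a uniform error $O(1/d)$ in the radial function. This is the rate obtained in \cite{MMV} without the convexity requirement.
\end{example}

\begin{example}
Let $K$ be the unit ball of $\ell_p^n$, where $1\le p\le\infty$. It contains the cube $n^{-1/p}[-1,1]^n$, so $\sqrt{\lambda(K)}\le\frac\pi2n^{1/2+1/p}$. Here $R=\max(1,n^{1/2-1/p})$ and $R/r\le\sqrt n$. We obtain convex polygauge and polyradial approximations of degree at most
\[
C\,\frac{n^{1/2+1/p}}\eps\quad\text{for }1\le p\le2,\qquad C\,\frac n\eps\quad\text{for }2\le p\le\infty .
\]
For the cube this is smaller, by a factor of order $\sqrt n$, than the bound obtained from the ratio of the radii.
\end{example}

\begin{remark}
We have not tried to optimize the constants. The lower bound in Theorem~\ref{thm:main} is proved only for $\eps\le\eps_0$, and it is a worst-case statement. It does not determine the degree needed for coarser approximations, or for an individual body such as the cube.
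\end{remark}

\end{document}
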